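# Sharp Approximation Bounds for Layer-wise Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a cascade network can approximate Sobolev functions when each layer passes on only its current approximation and every layer must be accurate. For smoothness $m$ in dimension $n$, the optimal exponent in $L^p$, $p<\infty$, is the harmonic mean of $m/n$ and $\max(1,m/n)+1/p$. It lies strictly between the shallow exponent $m/n$ and the deep exponent $2m/n$. The lower bound covers all standard non-periodic layers of fixed size with polynomially bounded Lipschitz constants, and ReLU layers with arbitrary weights. In the uniform norm with $m\ge n$, the exponent is exactly the shallow one, whatever the weights.

## 1 Introduction

For functions of $n$ variables with $m$ bounded derivatives, a shallow network with $l$ smooth units achieves error $O(l^{-m/n})$ (Mhaskar, 1996). A narrow ReLU network with $l$ layers achieves $O(l^{-2m/n})$ (Yarotsky, 2018; Yarotsky and Zhevnerchuk, 2020), even with bounded weights (Nagler, 2026). These deep networks are designed as a whole, and only their final output has to be accurate.

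McCane and Szymanski (2018) proposed another use of depth. In their cascade residual network, each layer receives the input and the current approximation, and corrects that approximation. They argued that the error then falls exponentially with depth, and suggested algorithms resembling boosting. Their argument treats a rescaled residual as a member of the Sobolev unit ball. This step fails because rescaling also enlarges the derivatives.

Later work gives several guarantees that hold at every layer: non-increasing errors (Wang et al., 2026), monotone convergence (Zhang et al., 2026a), geometric convergence using sine units (Zhang et al., 2026b), and rates for fixed ReLU recurrences (arXiv:2612.30035). The constructions with rates keep hidden features alongside the approximation. We know of no result that measures what is lost when the approximation is all that is passed forward.

How much of the advantage of depth does such a network keep? We show that the best exponent $\alpha$ for which the $L^p$ error can be $O(k^{-\alpha})$ at every layer $k$ is

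$$
\alpha_p=\frac{2}{\dfrac nm+\dfrac{1}{\max(1,m/n)+1/p}} .
$$

For example, when $m=n$ and $p=2$, the shallow, layer-wise and deep exponents are $1$, $6/5$ and $2$. Corollary 5 lists the precise settings. The lower bound concerns the networks themselves, so it applies to every training algorithm. For $p=\infty$ and $m<n$ we prove that the exponent is at most $\alpha_\infty$, but we do not show that this value is attained.

The reason for the loss is that the deep rate relies on amplifying the low-order digits of the weights. A layer that preserves accuracy can amplify only near a thin set, and the graph of a typical target rarely comes close to any such set.

## 2 Definitions

We adapt the notation of McCane and Szymanski (2018), and allow $q\ge1$ outputs. Let $I^n=[0,1]^n$. We write $|\cdot|$ for the maximum norm of a vector and for the Lebesgue measure of a set. Constants $C$ may change from line to line.

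**Definition 1 ($W^{m,\infty}$).** The Sobolev ball. For an integer $m\ge1$, this is the set of $C^m$ functions $f:I^n\to\mathbb R^q$ with $\sum_{|a|_1\le m}\|D^af\|_\infty\le1$.

**Definition 2 ($\mathcal B$).** A tame class of blocks. This is a family of continuous maps $\Phi_\theta:I^n\times\mathbb R^q\to\mathbb R^q$, $\theta\in\mathbb R^D$, such that $(\theta,x,y)\mapsto\Phi_\theta(x,y)$ is definable in an o-minimal expansion of the real field.

Every fixed architecture of logistic, tanh, softplus or ReLU units, with arbitrary real weights, is tame (Wilkie, 1996). We write $S_N$ for the blocks with one hidden layer of $N$ units.

**Definition 3 (Cascade).** A $\mathcal B$-cascade of depth $l$ is a sequence
$$
g_0=0,\qquad g_k(x)=g_{k-1}(x)+\Phi_k(x,g_{k-1}(x)),\qquad \Phi_k\in\mathcal B,\quad 1\le k\le l .
$$
Its *gain* is the supremum, over $k$ and $x$, of the Lipschitz constant of $\Phi_k(x,\cdot)$ on the unit ball about $g_{k-1}(x)$.

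Thus we take the approximation neuron of the cascade residual network to carry the running approximation. For the units above, weights polynomial in $l$ give gain polynomial in $l$. Our lower bounds also cover the recursion $g_k=\Phi_k(x,g_{k-1})$, on replacing $\Phi$ by $\Phi-y$.

**Definition 4 (Layer-wise exponent).** A cascade *tracks* $f$ in $L^p$ at rate $\alpha$, with constant $A$, if
$$
\|f-g_k\|_p\le Ak^{-\alpha}\qquad(1\le k\le l). \tag{1}
$$
The layer-wise exponent of $\mathcal B$ is the supremum of the rates at which every $f\in W^{m,\infty}$ is tracked by cascades of all depths $l\ge2$, with $A$ independent of $l$. The exponent *with polynomial gain* also requires gain at most $l^A$.

**Definition 5 ($\kappa,\beta,\alpha_p$).** For $1\le p\le\infty$, put
$$
\kappa=\min(1,n/m),\qquad \frac1\beta=\frac1p+\frac1\kappa,\qquad \alpha_p=\frac2{n/m+\beta}.
$$
Since $\beta\le n/m$, we have $m/n\le\alpha_p\le1/\beta$.

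## 3 Approximation Bounds

We begin with the published results that we need.

**Theorem 1 (Known results).**

(a) *(van den Dries, 1998.) In a definable family of sets, the number of connected components is bounded. In a definable family of univariate functions, the number of monotone pieces is bounded. Definable functions are differentiable almost everywhere, and boundaries of definable sets have measure zero.*

(b) *(Laskowski, 1992; Haussler, 1992.) Clip a definable family of functions to $[-T,T]^q$. For every probability measure $\mu$ and $0<\eta\le1\le T$, the clipped family contains an $\eta$-net in $L^1(\mu)$ of size at most $(2T/\eta)^C$. Here $C$ depends only on the family.*

(c) *(Warren, 1968; Goldberg and Jerrum, 1995.) Any $S$ polynomials of degree at most $d$ in $D$ real variables have at most $(CSd)^D$ sign patterns.*

(d) *(Banaszczyk, 1998.) For any finite list of vectors $v_i\in\mathbb R^d$ of Euclidean norm at most one, there are signs with $|\sum_i\pm v_i|\le C\sqrt{\log 2d}$.*

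The lower bound uses a random target. Fix a smooth $\varphi:\mathbb R^n\to[0,1]$, supported in $(-1,1)^n$ and equal to one on $[-\frac12,\frac12]^n$. Put
$$
r_j=\frac1{j!},\qquad a_j=cj^{-2}r_j^m,\qquad b_j=2^n\sum_{i\ge j}a_i .
$$
Let the coefficients $\xi_{i,v}$ be independent and uniform on $[-1,1]^q$, and define
$$
f_j(x)=\sum_{i=1}^j a_i\sum_{v\in\{0,\dots,i!\}^n}\xi_{i,v}\,\varphi(x/r_i-v),\qquad f=\lim_j f_j .
$$
For small $c$, we always have $f,f_j\in W^{m,\infty}$. Also $\|f-f_{j-1}\|_\infty\le b_j\le2^{n+1}a_j$ and $b_{j+1}\le b_j/2$. The factorial scales ensure that $r_{j+1}=r_j^{1+o(1)}$ and $C^j=r_j^{-o(1)}$.

Condition on all coefficients outside level $j$. Let $Z$ be the measure of the set of $x$ for which $(x,f_j(x))$ lies in a given Borel set. Then
$$
\Pr\big(Z>2\,\mathbb EZ+2^nr_j^n u\big)\le2^ne^{-u}\qquad(u>0). \tag{2}
$$
To see this, split $Z$ over the grid cubes of side $r_j$. Each contribution depends only on the coefficients at the vertices of its cube. The contributions within each of the $2^n$ parity classes are therefore independent. For independent $Z_i\in[0,1]$ we have $\mathbb Ee^{\sum Z_i}\le e^{2\sum\mathbb EZ_i}$, and Markov's inequality gives (2).

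**Lemma 1 (The target avoids thin sets).** *Consider a definable family of sets $H\subset I^n\times\mathbb R^q$ whose fibres $H_x$ have measure zero. Almost surely, for each $0<\kappa'<\kappa$ there is a $C$ such that*
$$
|\{x:\operatorname{dist}(f(x),H_x)\le t\}|\le Ct^{\kappa'}\qquad\text{for all $H$ and all $t>0$.}
$$

*Proof.* We first recall a standard tube estimate (see Yomdin and Comte, 2004). For every cube $Q\subset\mathbb R^q$ of side $a$,
$$
|\{y\in Q:\operatorname{dist}(y,H_x)\le t\}|\le Cta^{q-1}. \tag{3}
$$
We may assume $t<a$. Cover the $2t$-neighbourhood of $Q$ by a grid of mesh $t$ with no vertex in $H_x$. A grid cube meeting $H_x$ has a face of least dimension $i\ge1$ meeting $H_x$. That face contains a whole component of the intersection of $H_x$ with the affine span of the face. There are $O((a/t)^{q-i})$ such spans, each with boundedly many components. So $O((a/t)^{q-1})$ cubes meet $H_x$, which gives (3).

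Let $d_H(x,y)=\min(1,\operatorname{dist}(y,H_x))$. By Theorem 1(b), these functions have a net of size $r_j^{-C}$ in $L^1(I^n\times[-2,2]^q)$ with precision $(b_{j+1}/2)^{q+1}r_j^n$. They are 1-Lipschitz in $y$. Hence each $H$ has a representative $H'$ in the net such that, for $x$ outside a set of measure $r_j^n$,
$$
\sup_{|y|\le1}|d_H(x,y)-d_{H'}(x,y)|\le b_{j+1}.
$$
For large $j$, put
$$
E_j=|\{x:d_H(x,f_{j-1}(x))\le4b_j\}|,\qquad Z=|\{x:d_{H'}(x,f_j(x))\le5b_{j+1}\}| .
$$
Then $E_{j+1}\le Z+r_j^n$.

Condition on the levels other than $j$. A point $x$ can contribute to $Z$ only if $d_{H'}(x,f_{j-1}(x))\le5b_{j+1}+2^na_j\le3b_j$. Such points have measure at most $E_j+r_j^n$. At every $x$, some bump of level $j$ equals one. Given the other coefficients, $f_j(x)$ is therefore uniform on a cube of side $2a_j$. By (3),
$$
\mathbb EZ\le C\frac{a_{j+1}}{a_j}(E_j+r_j^n).
$$
Apply (2) to every member of the net, with $u$ a large multiple of $\log(1/r_j)$. By the Borel–Cantelli lemma, almost surely there is a $j_0$ such that, for all $H$ and all $j\ge j_0$,
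$$
E_{j+1}\le C\frac{a_{j+1}}{a_j}E_j+Cr_j^n\log(1/r_j).
$$
Iterating, and using $a_j/a_{i+1}\le j^m(r_j/r_i)^m$, we obtain
$$
E_j\le C^j\Big(\frac{a_j}{a_{j_0}}+\sum_{j_0\le i<j}\frac{a_j}{a_{i+1}}r_i^n\log\frac1{r_i}\Big)\le r_j^{\min(m,n)-o(1)} .
$$
If $b_{j+1}<t\le b_j$, the set in the lemma has measure at most $E_j$, and $t=r_j^{m+o(1)}$. This proves the claim. ∎

**Lemma 2 (The target has no short description).** *Let $0<\tau<\alpha n/m$, and let $j=j(l)$ be the largest index with $a_j\ge8l^{-\alpha}$. For each large $l$, let $\mathcal G_l$ be a set of at most $\exp(l^\tau)$ Borel functions, depending measurably on the coefficients of levels below $j$. Almost surely, for all large $l$, every $G\in\mathcal G_l$ satisfies*
$$
|\{x:|f(x)-G(x)|\le l^{-\alpha}\}|<\tfrac12 .
$$

*Proof.* Condition on the levels other than $j$. Each $x$ belongs to this set with probability at most $l^{-\alpha}/a_j\le1/8$. By (2), the set has measure at least $1/2$ with probability at most $2^n\exp(-2^{-n-3}r_j^{-n})$. Since $r_j^{-n}=l^{\alpha n/m-o(1)}$, a union bound and the Borel–Cantelli lemma finish the proof. ∎

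The next lemma shows that a block which preserves accuracy is nearly insensitive to its state at most inputs.

**Lemma 3 (Accurate blocks rarely amplify).** *Let $\mathcal B$ be tame. Almost surely, for every $p$ and $0<\beta'<\beta$ there is a $C$ with the following property. Let $\Phi\in\mathcal B$ and let $g$ be continuous. Suppose that both $g$ and $g+\Phi(\cdot,g)$ are within $\epsilon$ of $f$ in $L^p$, where $0<\epsilon\le1$. Then*
$$
\Lambda(x)=\sup_{0<|h|\le\epsilon}\frac{|\Phi(x,g(x)+h)-\Phi(x,g(x))|}{|h|}
$$
*satisfies $\int_{I^n}\min(1,\Lambda)\le C\epsilon^{\beta'}$.*

*Proof.* Define $\kappa'<\kappa$ by $1/\beta'=1/p+1/\kappa'$. For $t\ge\epsilon$ and $\epsilon\le\lambda\le1$, let
$$
Y_x=\Big\{y:\ |\Phi(x,y)|\le4t,\quad \limsup_{y'\to y}\frac{|\Phi(x,y')-\Phi(x,y)|}{|y'-y|}\ge\lambda\Big\}.
$$
The boundaries $H_x=\partial Y_x$ form a definable family of null sets, with parameters $\theta,t,\lambda$. We apply Lemma 1 to this family.

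Suppose that $Y_x$ contains a cube of side $R$. On each axis-parallel segment in that cube, each component of $\Phi(x,\cdot)$ has boundedly many monotone pieces, and hence variation at most $Ct$. Integrating the absolute partial derivatives over the cube gives $\lambda R^q\le CtR^{q-1}$. So $R\le Ct/\lambda$, and every point of $Y_x$ is within $Ct/\lambda$ of $H_x$.

Now take an $x$ at which both approximations are within $t$ of $f(x)$. Then $|\Phi(x,g(x))|\le2t$. Suppose that $Y_x$ misses the closed $\epsilon$-ball about $g(x)$. Along any radius of this ball, $\Phi(x,\cdot)$ is $\lambda$-Lipschitz for as long as $|\Phi|\le4t$. Its norm therefore never exceeds $2t+\lambda\epsilon\le3t$, and $\Lambda(x)\le\lambda$.

At such an $x$, then, $\Lambda(x)>\lambda$ forces $\operatorname{dist}(f(x),H_x)\le Ct/\lambda$. Markov's inequality and Lemma 1 give
$$
|\{\Lambda>\lambda\}|\le2(\epsilon/t)^p+C(t/\lambda)^{\kappa'}\le C(\epsilon/\lambda)^{\beta'}, \tag{4}
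$$
on choosing $t=\epsilon(\lambda/\epsilon)^{\kappa'/(p+\kappa')}$. For $p=\infty$, take $t=\epsilon$ and omit the first term. The final bound is trivial for $\lambda<\epsilon$. Since $\beta'<1$, integration over $0<\lambda<1$ proves the lemma. ∎

**Theorem 2 (Lower Bound for Layer-wise Approximation).** *Let $\mathcal B$ be tame. There is an $f\in W^{m,\infty}$ with the following property. For every $1\le p\le\infty$, $A\ge1$ and $\alpha>\alpha_p$, and all sufficiently large $l$, no $\mathcal B$-cascade of depth $l$ satisfies (1) in any of these cases:*

(a) *the gain is at most $l^A$;*

(b) *$\alpha>\max(1,m/n)+1/p$, with no restriction on the weights;*

(c) *$\mathcal B$ is a ReLU architecture, with no restriction on the weights.*

*Proof.* We show that the random target works almost surely. Suppose that (1) holds for arbitrarily large $l$. Since $\alpha>\alpha_p\ge m/n$, we can choose $0<\beta'<\beta$ and rational numbers $\alpha'<\alpha$ and $\rho$ with
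$$
\max(0,1-\alpha'\beta')<\rho<\alpha'n/m-1 . \tag{5}
$$
We construct sets $\mathcal G_l$ with $\log\#\mathcal G_l=O(l^{1+\rho}\log l)$ that contradict Lemma 2 at the rate $\alpha'$. Only countably many sequences $(\mathcal G_l)$ arise, so a single $f$ serves for all $p,A,\alpha$.

For $k\ge2$, put $\epsilon_k=A(k-1)^{-\alpha}$. This bounds the errors of both $g_{k-1}$ and $g_k$.

*Cases (a) and (b).* Fix $k_0$ such that $\epsilon_k\le1$ for $k>k_0$. Let $\Lambda_k$ be the function in Lemma 3 for $\Phi_k$, $g_{k-1}$ and $\epsilon_k$. We claim that, outside a set of measure $1/8$,
$$
\prod_{k_0<k\le l}(1+\Lambda_k(x))\le\exp(l^\rho). \tag{6}
$$
In case (a), $\log(1+\Lambda_k)\le C\log l\cdot\min(1,\Lambda_k)$. By Lemma 3 and (5), the logarithm of the product has integral $o(l^\rho)$, which gives (6).

In case (b), we may take $\beta'$ with $\alpha\beta'>1$. Enlarge $k_0$, independently of $l$, so that $\sum_{k>k_0}\int\min(1,\Lambda_k)\le1/8$. Outside a set of measure $1/8$ we then have $\sum_{k>k_0}\Lambda_k<1$, which again gives (6).

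Let $\eta=\exp(-2l^\rho)$, and let $\pi$ denote clipping to $[-l^2,l^2]^q$. The outputs of cascades of depth $k_0$ form a definable family. Start with an $\eta^2$-net in $L^1(I^n)$ of these clipped outputs. At each later layer, replace every function $G$ by an $\eta^2$-net of
$$
\{\pi(G+\Phi(\cdot,G)):\Phi\in\mathcal B\}.
$$
Theorem 1(b), applied to the law of $(x,G(x))$, bounds the size of each net by $\exp(Cl^\rho)$. The set $\mathcal G_l$ obtained at layer $l$ has size at most $\exp(Cl^{1+\rho})$. It depends only on $\mathcal B$, $k_0$, $\rho$ and $l$.

Follow the given cascade through these nets, obtaining $G_{k_0},\dots,G_l$. Outside a set of measure $l\eta+O(1/l)$, every rounding error is at most $\eta$ and every $|g_k|$ is at most $l^2$. There,
$$
|G_k-g_k|\le(1+\Lambda_k)|G_{k-1}-g_{k-1}|+\eta,
$$
provided that $|G_{k-1}-g_{k-1}|\le\epsilon_k$. Where (6) also holds, induction gives $|G_k-g_k|\le l\exp(-l^\rho)$, so the proviso is always met.

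Finally, $|f-g_l|\le8Al^{-\alpha}$ outside a set of measure $1/8$. Thus $|f-G_l|\le l^{-\alpha'}$ on more than half of $I^n$, contradicting Lemma 2.

*Case (c).* The *pattern* of a block at $(x,y)$ is the set of its units with positive input. Let $H_x$ be the union of the boundaries of the sets of $y$ with a given pattern. Lemma 1 applies to this family.

Take $j=j(l)$ from Lemma 2, with the rate $\alpha'$. Round the coefficients of $f_{j-1}$ to a fine finite grid, obtaining $\bar f$ with $\|f-\bar f\|_\infty\le2b_j=l^{-\alpha'+o(1)}$.

Say that layer $k$ *deviates* at $x$ if its patterns at $(x,g_{k-1}(x))$ and $(x,\bar f(x))$ differ. In that event the segment from $g_{k-1}(x)$ to $\bar f(x)$ meets $H_x$. The calculation in (4), with $\lambda=1$, bounds the measure of this event by $C(\epsilon_k+b_j)^{\beta'}$. By (5), the mean number of deviating layers is $o(l^\rho)$. Our cascade is therefore *regular*, meaning that fewer than $l^\rho$ layers deviate at each $x$ outside a set of measure $1/16$. Regularity refers to $f$ only through $\bar f$.

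Clip the outputs of all regular cascades to $[-1,1]^q$, and put $\eta=l^{-\alpha'}/2$. Suppose that $K\ge2$ of these outputs differ pairwise by more than $\eta$ on sets of measure greater than $1/4$. For each pair, a set of measure at least $1/8$ consists of points that separate the pair in this way and have fewer than $l^\rho$ deviations for both cascades. Random sampling, as in Dudley (1978), gives $S=O(\log K)$ points that include such a point for every pair.

We distinguish the $K$ cascades by rounds of sign queries on their $O(l)$ weights.

1. Determine the patterns at $(x,\bar f(x))$ for all sample points and all layers. Use these as guesses for the true patterns.
2. Under the current guesses, each state at a sample point is a polynomial of degree $O(l)$ in the weights. The signs of $O(Sl)$ such polynomials determine each block's pattern at its guessed incoming state. At each point, correct the first wrong guess. Repeat this round $\lceil l^\rho\rceil$ times.
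3. Compare the coordinates of the guessed outputs with all multiples of $\eta$ in $[-1,1]$.

The final guesses are correct wherever fewer than $l^\rho$ layers deviate. Hence the $K$ cascades give distinct sequences of answers. By Theorem 1(c), each round has at most $(Sl)^{Cl}$ outcomes. It follows that $\log K\le Cl^{1+\rho}\log(l\log K)$, and so $\log K=O(l^{1+\rho}\log l)$.

Let $\mathcal G_l$ be a maximal separated family of this kind. Some member is within $\eta$ of the clipped $g_l$ outside a set of measure $1/4$. Also $|f-g_l|\le\eta$ outside a set of measure $o(1)$. This contradicts Lemma 2. ∎

In particular, case (b) rules out exponential layer-wise convergence for logistic, tanh and softplus cascades of any fixed width. We next show that $\alpha_p$ is attained.

**Theorem 3 (Cascade Approximation in $L^p$).** *Let $1\le p<\infty$ and $0<\alpha<\alpha_p$. There is an $A$ such that, for every $f\in W^{m,\infty}$ and $l\ge2$, some cascade of depth $l$ and gain at most $l^A$ satisfies (1). The blocks can be taken from either of these classes:*

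(i) *a fixed architecture with three hidden layers of logistic, tanh or softplus units;*

(ii) *if $m\le n$, the class $S_{18}$ with softplus or ReLU units.*

By updating the coordinates in turn, we may assume $q=1$. Replace $f$ and $y$ by $(f+2x_1)/10$ and $(y+2x_1)/10$. This affine change preserves both classes of blocks. We now have $|f|\le0.3$ and $\partial_1f\ge0.1$.

We first use discontinuous blocks. A *gate* is a block of the form
$$
\sum_{i=1}^9Q_i(x,y)\prod_{t}\mathbf 1[P_{it}(x,y)>0],
$$
with polynomials of bounded degree and boundedly many factors. It is *simple* if each product has one factor and all the polynomials are affine.

Put $u_j=2^{-j}$ and $v_j=u_j^{n+1}$. A *level-$j$ approximation* is a function $F$ satisfying, almost everywhere,
$$
F\in v_j(\mathbb Z+\tfrac12),\qquad f+4u_j\le F\le f+6u_j .
$$
Encode a nonempty binary word $w$ by $[w]=\sum_i(2w_i+1)5^{-i}\in[\frac15,\frac34]$. Encodings of this type are due to Siegelmann and Sontag (1995). The next lemma adapts bit extraction (Bartlett et al., 1998; Yarotsky, 2018) to a single register.

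**Lemma 4 (A decoder in one register).** *Fix $j\ge1$ and an integer $0\le s=O(j)$. Divide $I^n$ into $M\asymp u_j^{-n/m}$ sufficiently small dyadic cells. Group them into dyadic cubes $\Pi$ of $B$ cells each, called pages. There are words $w_\Pi$ and one list of $O(Bj^C)$ simple gates in variables $(x,z)$ with the following properties.*

1. *Let $x\in\Pi$, and start from $z=2^{-s}(U+[w_\Pi])$ for any integer $0\le U<2^s$. The state stays in $(0,1)$, and a fixed affine function of the final state is a level-$(j+1)$ approximation. States outside $[0,1]$ are not moved.*
2. *All coefficients have magnitude at most $2^{O(j)}$. At each step, the states just described take at most $2^{O(j)}$ values. Each test compares $z$ either with a coordinate of $x$, or with a constant in $[0,1]$ at distance at least $2^{-O(j)}$ from those values.*

*Proof.* The word $w_\Pi$ records the position of $\Pi$ and a table with one entry per cell. An entry holds the coefficients of a Taylor polynomial of $f$ of degree $m-1$, rounded to $O(j)$ bits. We choose the cells and the precision so that this polynomial has error at most $u_j/8$ on the doubled cell, within $I^n$. All words have the same length, and the lengths remain independent of $x$ throughout. Every map below is applied on the unit interval only.

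*Discarding $U$.* Apply $z\mapsto2z-\mathbf 1[z>\frac12]$ a total of $s$ times. This leaves $[w_\Pi]$.

*Reading $x$.* Let $\lambda$ be a large integer multiple of $j$. For each coordinate $x_i$, first multiply $z$ by $2^{-\lambda}$. Then, for $t=1,\dots,\lambda$, add $2^{-t}$, and subtract it again if $x_i<z\le1$. The subtraction is a simple gate, because its condition is $\mathbf 1[z>x_i]-\mathbf 1[z>1]$.

The resulting state is $2^{-n\lambda}(U'+[w_\Pi])$, where the digits of $U'$ specify a point $\hat x$ with $|\hat x-x|\le2^{1-\lambda}$. Remove these digits as we removed $U$, appending each to the word. Appending only adds a constant that depends on the removed digit.

*Operations on words.* Words with different three-bit prefixes lie in eight uniformly separated intervals. One simple gate can therefore remove up to three leading bits and attach functions of them at either end of the word. This includes rotating the word, copying or deleting a bit, and applying a Boolean operation to leading bits.

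The move $abw\mapsto awb$ carries the bit $a$ past one other bit. Thus a bit can be taken to any position in $O(L)$ gates, where $L$ is the word length. Each operation of a Boolean circuit on designated bits costs $O(L)$ gates.

*Lookup and evaluation.* A circuit of size $O(j^C)$ finds the address of the cell of $\Pi$ nearest to $\hat x$. Store bit $t$ of entry $e$ at position $tB+e$ of the table. Carry the lowest address bit $a$ across the table, using the move $ab_0b_1w\mapsto awb_a$. This halves the table. After $\log_2B=O(j)$ such passes, only the required entry remains.

A second circuit of size $O(j^C)$ evaluates that polynomial at $\hat x$, adds $5u_j/2$, and rounds to $v_{j+1}(\mathbb Z+\frac12)$. The result $F$ lies between $f+2u_j$ and $f+3u_j$, as required.

*Output.* Reduce the word to $b_1\dots b_e0$, where $(F+1)/4=\sum_i b_i2^{-i}$ and $e=O(j)$. For $i=1,\dots,e$, read $b_i$ by the test $z>2.5\cdot5^{-i}$. Subtract $(2b_i+1)5^{-i}$ and add $b_i2^{-i}5^{-e-1}$. The final state is $5^{-e-1}(1+(F+1)/4)$.

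The word length is always $O(Bj^C)$, which gives the gate count. Each state is determined by $U$, $\Pi$ and $\hat x$, so it takes $2^{O(j)}$ values. The bounds on coefficients and margins follow from the formulas above. ∎

*Proof of Theorem 3.* One gate sets $y=5/2+v_1/2$, which is a level-1 approximation. Stage $j$ turns a level-$j$ approximation into a level-$(j+1)$ approximation. Write $u=u_j$ and $v=v_j$, and choose $B\asymp(Mu^\beta)^{1/2}$. This is possible because $\beta\le n/m$. We keep the $L^p$ error at $O(u)$ throughout the stage.

*The stage when $m\le n$.* Here $\beta=p/(p+1)$. We first add $v([w_\Pi]-\frac12)$ to the state on each page $\Pi$, using commutators in the manner of Ben-Or and Cleve (1992).

Write $\mathbf 1_\Pi=\chi_1\cdots\chi_n$, where $\chi_i$ is the indicator of an interval in $x_i$. Adding $c\chi_1$ is a simple gate. To add $c\chi_1\cdots\chi_i$, put $c'=c(1+u)/u$ and perform four operations:

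1. add $c'\chi_1\cdots\chi_{i-1}$;
2. multiply by $1+u\chi_i$;
3. subtract $c'\chi_1\cdots\chi_{i-1}$;
4. divide by $1+u\chi_i$.

This recursion uses $O(1)$ simple gates per page. Since $|c|\le u^{n+1}$ initially, every intermediate displacement is $O(u)$. After all pages have been written,
$$
y\in v(\mathbb Z+[w_\Pi])\ \text{ on }\Pi,\qquad f+3.5u\le y\le f+6.5u .
$$

Let $\delta$ be a power of two with $u^\beta\le\delta<2u^\beta$. Divide the range of $y$ into $O(1/\delta)$ windows $(c,c+\delta)$, with $c\in\delta\mathbb Z$. Process them from the lowest upwards. In each window, run the decoder with $z=(y-c)/\delta$ and $2^s=\delta/v$. Then use one gate to output the new approximation.

The new value is at most $f+3u$, which is below the old one. Later windows therefore leave it unchanged. The points being processed satisfy $c-7u\le f\le c+\delta$. They have measure $O(\delta)$, since $\partial_1f\ge0.1$, and their error is $O(\delta)$. They contribute $O(\delta^{1+1/p})=O(u)$ to the $L^p$ error.

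*The stage when $m>n$.* Here $1/\beta=m/n+1/p$. Divide $I^n$ into dyadic cubes $R$ of side $r\asymp u^{\beta/n}$, each a union of pages. Process them one at a time. Let $P_R$ be a Taylor polynomial of $f$ on $R$ of degree $m-1$, and put $z=(y-P_R(x))/u$.

Set $z=[w_\Pi]$ on each page in $R$, using one gate per page. Run the decoder with $s=0$, multiplying its gates by $\mathbf 1_R(x)$, and output the new approximation. During this process the error on $R$ is $O(r^m)$. Its contribution to the $L^p$ error is $O(r^{m+n/p})=O(u)$.

*Counting gates.* In both cases, stage $j$ uses
$$
O\big(M/B+u^{-\beta}Bj^C\big)=O\big(j^Cu^{-1/\alpha_p}\big)
$$
gates. If gate $k$ belongs to stage $j$, then $k\le Cj^C2^{j/\alpha_p}$. Its error is therefore $O(u_j)=O(k^{-\alpha})$.

*Replacing gates by networks.* We may assume that $l$ is large. Stop when $u_j\le l^{-\alpha}$, so that $2^j\le l^C$ throughout. All states lie in $[-T+1,T-1]$ for a constant $T$. After each gate, insert the reset gate $-y\mathbf 1[y>T]-y\mathbf 1[y<-T]$, which does not move these states. Truncate the list, or pad it with zero blocks, to length $l$.

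In what follows, $C$ is independent of a small parameter $\eta$, which will be a negative power of $l$. All coefficients are at most $l^C$. Outside an exceptional set of measure $l^C\eta$, every term of every gate is decided with margin $\eta$: either all its tests have $P\ge\eta$, or one has $P\le-\eta$.

Indeed, comparisons of $z$ with constants have margin $l^{-C}$. This follows from Lemma 4 inside the current window, and from the lattice conditions on $y$ outside it. The other tests compare a coordinate of $x$ with one of $l^C$ values. When $m>n$ and $x\notin R$, a test defining $R$ decides the term.

For (i), replace $\mathbf 1[P>0]$ by $1/(1+e^{-KP})$. For (ii), replace $Q\mathbf 1[P>0]$ by $\sigma(KP+Q)-\sigma(KP)$, where $\sigma$ is softplus or ReLU. The latter uses at most 18 units per gate. Take $K=l^{C'}/\eta$ with $C'$ large.

Let $x$ be non-exceptional, and let $y$ be within $\eta l^{-C}$ of the ideal state. The new gate then differs by at most $e^{-l^2}$ from the relevant polynomial piece of the old gate. That piece is $l^C$-Lipschitz. By induction, the new states stay within $l^{Cl}e^{-l^2}$ of the ideal ones.

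For exceptional $x$, each smoothed reset maps $\mathbb R$ into an interval independent of $K\ge2$. Each smoothed term is bounded by $|Q|$. All states are therefore at most $l^C$, and these inputs contribute at most $l^C(l^C\eta)^{1/p}$ to the error. Choose $\eta$ to make this at most $l^{-\alpha}$. The gain is at most $Kl^C$, which is polynomial in $l$. This proves (ii).

For (i), each monomial is a multiple of a derivative in $w$ of $\sigma(\langle w,\cdot\rangle+b)$ at $w=0$, for a suitable $b$ (Mhaskar, 1996). Difference quotients therefore approximate any polynomial in $C^1$ on compact sets, with a number of units depending only on its degree and dimension. The logistic function is an affine transform of tanh, and is the derivative of softplus.

Use one hidden layer for the polynomials $P$ and $Q$, a second for the logistic factors and a copy of $Q$, and a third for the products. A fixed architecture then approximates each smoothed gate arbitrarily well in $C^1$ on the relevant compact set. This preserves the error and gain bounds. ∎

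The exceptional sets prevent this construction from working in the uniform norm. There we show that the shallow exponent can be reached by blocks that ignore the state.

**Theorem 4 (Uniform Layer-wise Approximation).** *Let $\sigma$ be logistic, tanh or softplus, and let $0<\alpha<m/n$. Every $f\in W^{m,\infty}$ has an infinite $S_3$-cascade with $\|f-g_k\|_\infty\le Ck^{-\alpha}$ for all $k\ge1$.*

The proof combines a ridge representation obtained by deconvolution (see Fu and Wang, 2026) with discrepancy halving (compare Matoušek, 1996). Here halving is used to order the terms.

*Proof.* Again assume $q=1$. Let $\psi$ be the first difference of $\sigma$, or its second difference for softplus. Then $\psi$ uses at most three units, is a Schwartz function, and has $\hat\psi(0)\ne0$.

Fix $\eta>0$. We claim that for any $R\in C^m(I^n)$ and $M\ge1$, there is an ordered sum $\Sigma$ of $O(M^{n(1+\eta)})$ terms $c\,\psi(\langle w,x\rangle+b)$ such that
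$$
\|R-\Sigma\|_{C^m}\le C\|R\|_{C^m},\qquad \|R-\Sigma\|_\infty\le CM^{-m}\|R\|_{C^m}, \tag{7}
$$
and every partial sum has norm at most $C\epsilon\log^{3/2}(2M)$, where $\epsilon=\|R\|_\infty$.

Given this claim, apply it to successive residuals with $M=j!$. During stage $j$, the error is at most $(j!)^{-m+o(1)}$ and the depth is $O((j!)^{n(1+\eta)})$. Taking $\eta$ small proves the theorem.

*Representation.* Extend $R$ by higher-order reflection and a fixed cutoff. This extension is bounded in both $C^0$ and $C^m$. Convolve it with $M^n\phi(M\cdot)$, where $\phi$ is a real Schwartz function whose Fourier transform equals one near zero and has sufficiently small support. The result $F$ satisfies (7) in place of $\Sigma$, and $\|F\|_\infty+\|F\|_{L^2(\mathbb R^n)}\le C\epsilon$.

For a unit vector $\omega$, put $\psi_{\omega,b}(x)=\psi(M(\langle\omega,x\rangle-b))$. Fourier inversion in polar coordinates gives
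$$
F=\int_{\mathbb S^{n-1}}\!\int_{\mathbb R}c_\omega(b)\,\psi_{\omega,b}\,db\,d\omega,\qquad \hat c_\omega(t)=C_nM\,\frac{|t|^{n-1}\hat F(t\omega)}{\hat\psi(t/M)} .
$$
By Plancherel's theorem, $\|c\|_2\le CM^{(n+1)/2}\epsilon$. Let $F^0$ be the part of the integral with $|b|\le\sqrt n+1$. Its total absolute weight is at most $V=CM^{(n+1)/2}\epsilon$. The decay of $\psi$ gives $\|F-F^0\|_{C^m(I^n)}\le C\epsilon M^{-m}$.

*Discretisation.* Take a grid in $I^n$ of mesh $h=1/\lceil M^{1+\eta}\rceil$. For a function $G$, let $JG\in\mathbb R^d$ list the numbers $h^{|a|_1}D^aG$ at all grid points, for $|a|_1<S$. Thus $d\asymp h^{-n}$. If $G$ is a mixture of the $\psi_{\omega,b}$ with total absolute weight at most $2V$, Taylor's theorem gives, for $|a|_1\le m$,
$$
\|D^aG\|_\infty\le Ch^{-|a|_1}\big(|JG|+V(hM)^S\big)\le Ch^{-|a|_1}|JG|+C\epsilon M^{-m}, \tag{8}
$$
provided that the constant $S$ is large enough.

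By Carathéodory's theorem, there is a sum $\Sigma=\sum_i c_i\psi_i$ of $d+1$ such functions with $J\Sigma=JF^0$ and $\sum_i|c_i|\le V$. By (8), it satisfies (7). Split its terms so that there are at most $2d+1$, each with $|c_i|\le V/d$.

Sum over the grid, first along a coordinate in which $\omega$ has magnitude at least $n^{-1/2}$. The decay of $\psi$ and its derivatives gives $\|J\psi_i\|_2^2\le Cd/M$. Hence
$$
\|c_iJ\psi_i\|_2\le CV/\sqrt{dM}\le C\epsilon .
$$

*Ordering.* Pad the list with zeros until its length is a power of two. Pair the vectors $c_iJ\psi_i$, and apply Theorem 1(d) to the differences within pairs. This splits the list into equal halves whose sums differ by at most $\Delta=C\epsilon\sqrt{\log2d}$. Repeat within each half, and order the terms by the resulting binary tree.

Every group at depth $i$ has sum within $\Delta$ of $2^{-i}JF^0$. A partial sum $G$ consists of $O(\log2d)$ such groups. So $|J(G-tF^0)|\le C\Delta\log2d$ for some $t\in[0,1]$. Now (8) gives $\|G\|_\infty\le C\epsilon\log^{3/2}(2M)$, proving the claim. ∎

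Combining Theorems 2, 3 and 4 gives the exact exponents.

**Corollary 5 (Exact Layer-wise Exponents).** *For every output dimension $q$, the layer-wise exponent is as follows.*

| Norm | Smoothness | Blocks | Gain | Exponent |
|---|---|---|---|---|
| $p<\infty$ | all $m,n$ | three hidden layers of sufficiently large fixed width; logistic, tanh or softplus | polynomial | $\alpha_p$ |
| $p<\infty$ | $m\le n$ | $S_N$, $N\ge18$; softplus | polynomial | $\alpha_p$ |
| $p<\infty$ | $m\le n$ | $S_N$, $N\ge18$; ReLU | unrestricted | $\alpha_p$ |
| $p=\infty$ | $m\ge n$ | $S_N$, $N\ge3$; logistic, tanh or softplus | unrestricted | $m/n$ |

## 4 Discussion

The same blocks reach the deep exponent if only the last layer is judged. To see this for $p<\infty$, set the state to zero, write pages of size $B\asymp\sqrt M$, and run Lemma 4 once. This takes $O(j^Cu_j^{-n/(2m)})$ layers and gives every exponent below $2m/n$. The gap between $\alpha_p$ and $2m/n$ is therefore caused by the demand for accurate intermediate layers.

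One hidden coordinate also closes that gap. The computation just described can run in the hidden coordinate for $j=1,2,\dots$, with each result copied to the output. In contrast, Theorem 2 holds for any fixed number of coordinates when all of them must approximate the target. It also holds however large the fixed blocks are. A layer-wise method that aims for the deep rate, under the hypotheses of Theorem 2, must carry some state besides its prediction.

Our upper bounds are existence results. The construction in Theorem 3 uses high precision and knowledge of the final depth, and its errors need not decrease monotonically. We do not claim that greedy training attains $\alpha_p$.

Two cases remain open. For $p=\infty$ and $m<n$, our results place the exponent of logistic, tanh and softplus cascades with polynomial gain between $m/n$ and $2m/(m+n)$. For these units with unrestricted gain, we have proved only that the exponent is at most $\max(1,m/n)+1/p$.
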